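# Local learning of non-linear dynamics in a recurrent spiking network: error bounds for the exact equations

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural circuit that predicts movements has to learn the dynamics of the body from its own errors. The FOLLOW scheme of Gilra and Gerstner does this with a local rule in a recurrent spiking network. Its stability proof is approximate, and assumes a realizable target, an exact auto-encoder and bounded weights. Here, we analyse the exact equations, for deterministic leaky integrate-and-fire neurons with all synaptic filters in place, and remove these three assumptions. Starting from zero weights, a random network learns any smooth dynamical system. With feedback gain $k$, of order $k$ neurons and firing rates of order $k^2$, the mean squared prediction error over a learning time $T$ is $O(1/T+1/k)$, measured with the feedback switched off. The bound holds up to times of order $k$ for the original rule, and for all times with a weight decay of order $1/k$. It requires either slow dynamics and slow learning under steady motor babbling, or a fast error synapse, in which case the commands are arbitrary. Both cases follow from one stability margin, whose threshold is sharp.

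## 1 Introduction

An animal that plans a movement must anticipate what its motor commands will do. The forward model that it needs is a non-linear dynamical system. If a recurrent circuit of spiking neurons is to acquire such a model, each synapse must change on the basis of signals that reach it while the movement is under way.

Gilra and Gerstner [2017] proposed Feedback-based Online Local Learning Of Weights (FOLLOW) for this task. The output error is returned to the neurons with a large gain, and each synapse multiplies this error current by its presynaptic trace. They argued by Lyapunov's method that learning is uniformly stable and that the error vanishes. Their argument has six assumptions:

1. The feedback and readout weights form an auto-encoder.
2. Some network reproduces the reference exactly.
3. The state is observable.
4. The time scales are separated.
5. The weights stay bounded.
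6. The command and the reference stay bounded.

It also makes two approximations without error estimates. The spike trains of the ideal network are replaced by those of the learner. In addition, the decoded output is equated with the momentary input, which deletes one synaptic filter from the feedback loop.

Later results treat either learning or spikes. Alemi et al. [2017] derived a related rule for balanced spiking networks, with a Lyapunov argument for an analogue model. For analogue adaptive systems, Boffi et al. [2021] proved regret bounds. Boffi et al. [2022] used random features to bring the prediction error into a ball set by the approximation error. These theorems contain neither spikes nor synaptic filters in the adaptation loop. Rigorous comparisons of spiking and analogue systems [Eilers and Pfister 2026; Oh and Lee 2026], on the other hand, concern fixed weights.

Here, we prove a learning theorem for the spiking FOLLOW network itself. It uses neither approximation, drops assumption (2), and turns (1) and (5) into quantitative conclusions. With a fast error synapse it also drops (4). It gives a rate of convergence, and it bounds the error of the network running without feedback.

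## 2 Results

The reference system is
$$\dot x=h(x,u),\qquad x(0)=0,$$
with state $x\in\mathbb R^d$ and command $u$. We write $X=(x,u)\in\mathbb R^n$, scale the bounded trajectory so that $|X(t)|\le 1/4$, and put $\mathbb B=\{|X|\le1/2\}$. All commands are right-continuous, with total variation at most $V_0$ in any second. This allows the random steps used for motor babbling.

The network has $N$ neurons, with voltages $V_i$ and spike trains $S_i$:
$$\tau_m\dot V_i=-V_i+1+R\tau_m y_i,\qquad y_i=\sum_j w_{ij}r_j+e_i\cdot c+e_i'\cdot u-\beta_i,\qquad r_j=\frac{S_j*\kappa}{R\sqrt N}. \tag{1}$$
A neuron fires when its voltage reaches 1, and is then held at 0 for a refractory period $\tau_r$. Voltages are clipped at 0 and start anywhere in $[0,1)$. The neuronal gain $R$ sets the scale of the firing rates, and we keep $\chi=R\tau_r\in(0,1]$ fixed. The encoders and intercepts satisfy $|(e_i,e_i')|\le1$ and $|\beta_i|\le1$.

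With a fixed readout matrix $D$, the error, the feedback current and the learning signal are
$$\epsilon=x*\kappa-Dr,\qquad c=k\,\epsilon*\kappa^f,\qquad \ell=k\,\epsilon*\kappa^\epsilon. \tag{2}$$
The normalized exponential kernels $\kappa,\kappa^f,\kappa^\epsilon$ have time constants $\tau_s$, $\mu\tau_s$ and $\lambda\tau_s$, where $0<\mu\le\lambda$. All filters start at zero, and we write $\theta=\mu/\lambda$. The learning rule is
$$\tau_s\dot w_{ij}=\eta\,(e_i\cdot\ell)\,r_j-\sigma w_{ij}. \tag{3}$$
For $\mu=1$ and $\sigma=0$ these are the equations of Gilra and Gerstner, with rescaled weights and their filtered reference. Their proof takes $\lambda=1$, and their simulations take $\lambda=10$.

Rule (3) preserves the form $w_{ij}=e_i\cdot\Theta_j$, which includes zero initial weights. We therefore describe the weights by the $d\times N$ matrix $\Theta$. For matrices, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ the operator norm.

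### A random spiking network learns any smooth system

We draw the neurons independently, with $\beta_i$ uniform on $[-1,1]$ and independent of the encoders.

- If $h=f(x)+g(u)$, we use the original two layers. A fair coin makes each neuron recurrent ($e_i'=0$) or command-representing ($e_i=0$), and its other encoder is uniform on the unit sphere.
- For general $h$, we take $(e_i,e'_i)$ uniform on the unit sphere of $\mathbb R^n$.

The readout is given explicitly in Methods 4.4 and does not depend on $h$. We consider two settings.

**(A) Arbitrary commands.** The parameters $\tau_s,\lambda,\eta$ are arbitrary. The ratio $\mu$ is below a threshold that depends only on these parameters, $h$ and $\chi$.

**(B) The original network.** Here $\mu=1$, and $\lambda\ge1$ is arbitrary. The occupation measures $t^{-1}\int_0^t\delta_{X(s)}ds$ converge weakly to a measure $\Pi$, and $\int_0^\infty\operatorname{dist}(X,\operatorname{supp}\Pi)^2dt<\infty$. Both $\tau_s$ and $\eta/\tau_s$ are below thresholds that depend only on $h$, the trajectory, $\lambda$ and $\chi$.

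The condition on the trajectory in (B) holds almost surely if $X$ approaches a stationary ergodic process exponentially fast. None of the thresholds depends on the desired accuracy.

Strong feedback makes $\epsilon$ small even if nothing is learned, so we also measure performance in open loop. At time $t$, freeze the weights, remove $c$, and give a command $u'$ to both the network and the reference. Let $\operatorname{Err}(t,u')$ be the supremum of $|\epsilon|$ over the following interval of length $H$.

From now on, time is measured in units of $\tau_s$ unless stated otherwise. Given $\delta>0$ and $0<\Delta\le1\le W$, call a point $Y\in\mathbb B$ *explored at time $t$* if $|X-Y|\le\delta$ on some interval of length $\Delta$ inside $[t-W,t]$.

**Theorem 1.** *Let $h\in C^{n+3}$, and assume (A) or (B). Fix $\tau_m$, a horizon $H$ and a failure probability $p>0$. There are constants $C_0,C_1$ with the following property. Suppose that*
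$$k\ge C_0^2,\qquad N\ge C_0k,\qquad R\ge k^2,\qquad \Theta(0)=0,\qquad\sigma=0 .$$
*Then, with probability at least $1-p$, the following hold for all $T\le k/C_0$, with $\mathcal E=1/T+1/k$.*

*(i) On $[0,T]$, $|\Theta|\le C_1$ and $|\epsilon|\le C_1/k$.*

*(ii) The feedback current obeys $\frac1T\int_0^T|c|^2dt\le C_1\mathcal E$.*

*(iii) The open-loop error obeys $\frac1T\int_0^{T-H}\operatorname{Err}(t,u)^2dt\le C_1\mathcal E$, if $T\ge H$.*

*(iv) For all $\delta,\Delta$ and $W\le T$ as above, there is a function $\Gamma$ with*
$$\frac1T\int_W^T\Gamma^2dt\le C_1\big(\delta^2+W^2\Delta^{-3}\mathcal E\big)$$
*such that $\operatorname{Err}(t,u')\le\Gamma(t)$ for every new command $u'$ whose reference trajectory stays among the points explored at time $t$.*

*If instead $\sigma=C_0/k$, the same holds for all $T<\infty$. In setting (B), this last statement requires the occupation measures to converge uniformly in the starting time, as they do for asymptotically periodic movements.*

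In setting (A), the same constants and the same event serve for all commands. Taking $N$ and $T$ proportional to $k$ gives a root mean square prediction error of order $N^{-1/2}$. This is the standard rate for approximation by analogue random features [Rahimi and Recht 2008], attained here by a spiking network with the unmodified local rule.

### The weights follow a linear flow while a stability margin holds

Theorem 1 comes from a deterministic result for an arbitrary population. Define
$$\psi(y)=\frac{y_+}{1+\chi y_+},\qquad a_j(X)=\frac{\psi(e_j\cdot x+e_j'\cdot u-\beta_j)}{\sqrt N},\qquad \rho=a(X)*\kappa .$$
With the convention $\psi'(0)=0$, the *slope* of a weight matrix is
$$\mathsf s(\Theta)=\sup_{X\in\mathbb B,\ |\mathsf v|=1}\mathsf v^{\top}\Theta\,\partial_xa(X)\,\mathsf v .$$

Take any comparison matrix $\Theta^*$. Its misfit $m=x-\Theta^*\rho$ need not vanish. Let $\bar\Theta$ solve the linear system
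$$\dot{\bar\Theta}=\eta\,\bar\ell\rho^\top-\sigma\bar\Theta,\qquad \bar\ell=\theta\bar c+(1-\theta)\,\bar c*\kappa^\epsilon,\qquad \bar c=(\Theta^*-\bar\Theta)\rho, \tag{4}$$
with $\bar\Theta(0)=\Theta(0)$. For $\theta=1$ and $\sigma=0$, this is the least-mean-squares rule of Widrow and Hoff [1960]. Put
$$T_\sigma=\min(T,1/\sigma),\qquad \mathcal M=\sup_{t\le T}\int_0^te^{-\sigma(t-s)}|m(s)|^2ds,\qquad\omega=\sqrt{k/\mu}.$$

**Theorem 2.** *Let $h$ be Lipschitz on $\mathbb B$, let $|D|,|\Theta(0)|,|\Theta^*|\le B$, and let $0\le\sigma\le1/(2\lambda)$. Suppose that, for some $\gamma>0$:*

- *(H1) the map $X\mapsto Da(X)-x$ has supremum and Lipschitz constant at most $\gamma/(16\omega)$ on $\mathbb B$;*
- *(H2) $\mathsf s(\bar\Theta)+\eta\theta|\rho|^2\le1+1/\mu-\gamma$ on $[0,T]$;*
- *(H3) $\eta\mathcal M\le\gamma^2/16$.*

*There are constants $C_0,C_1$, depending only on $h,V_0,H,\tau_s,\tau_m,\chi,\mu,\lambda,\eta,B,\gamma$, with the following property. If $k\ge C_0$, $R\ge k^2$ and $T_\sigma\le k/C_0$, then (i)–(iv) hold with*
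$$\mathcal E=\frac1T+\frac1k+\sigma+\frac1T\int_0^T|m|^2dt .$$
*Moreover, on $[0,T]$,*
$$|r-\rho|\le C_1k^{-1/2},\qquad|\Theta-\bar\Theta|^2\le2\eta\mathcal M+C_1\sqrt{T_\sigma/k}. \tag{5}$$

No hypothesis refers to the behaviour of the spiking network. In particular, (H2) concerns only the linear system (4).

### The margin is sharp, and stability is not unconditional

Each spike displaces the output, so some error floor is to be expected. The next result shows that the margin and the limit on learning time reflect instabilities that exist even without spikes.

**Proposition 3.** *Replace $S_j/R$ by the rate $(y_j)_+$ in (1)–(3), and let $\sigma=0$. There is a six-neuron network with an exact auto-encoder that realizes $\dot x=(A-1)x$ exactly, for any $A\in\mathbb R$, with weights of slope $A$. Its steady zero-error solution is Lyapunov unstable in each of the following cases.*

*(a) The command is zero, so that $|\rho|=1$, while $A+\eta\theta>1+1/\mu$ and $k$ is large enough.*

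*(b) The values of $A$ and $k,\eta>0$ are arbitrary, and the command is a suitable sinusoid, whose amplitude and variation can be arbitrarily small.*

By (a), the threshold in (H2) cannot be raised. By (b), uniform stability of the unmodified rule can fail at any gain once the deleted filter is restored, even for a motionless reference.

## 3 Discussion

We have shown that FOLLOW learning produces a working forward model in a network of deterministic spiking neurons. Of the six original assumptions, setting (A) keeps only observability and bounded signals, to which we add bounded variation of the command. Setting (B) keeps the separation of time scales as well. It covers the original synapses, zero initial weights and a slow learning filter.

Several ingredients are classical. Lemma 3 below is a passivity argument of the kind used throughout adaptive control, and setting (B) uses averaging [Sastry and Bodson 1989]. The decay term is the $\sigma$-modification of Ioannou and Kokotović [1984], and Gilra and Gerstner suggested such a term for their rule. Proposition 3 exhibits in FOLLOW the instabilities described by Parks [1966], Rohrs et al. [1985] and Kokotović et al. [1985]. Averaging over fast spikes goes back at least to Ermentrout [1994], and absorbing jumps by a change of variables appears in Eilers and Pfister [2026]. Fourier representations by ridge functions follow Barron [1993].

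The new step is the control of the feedback loop. With both filters present, the loop is an oscillator whose frequency grows with the gain but whose damping does not. The plastic weights and the learning rate both use up this damping. We show that the spikes excite the oscillator only weakly. We also show that, in setting (B), learning from zero keeps the slope below the critical value 2.

The theorems have limits. The condition $R\ge k^2$ demands firing rates far above biological ones, in a regime where the leak is a small correction. We do not prove that a large population can compensate for low rates. Bounds (ii)–(iv) are time averages, and the open-loop constants can grow exponentially with $H$. The initial weights must lie in the span of the encoders. We do not claim that the exponents in $R\ge k^2$ and $T\le k/C_0$ are optimal.

## 4 Methods

### 4.1 Network equations and a priori bounds

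The letter $C$ denotes constants with the dependence allowed in Theorem 2. For a vector measure, $\|\cdot\|_{\rm loc}$ is its largest total variation on a unit interval. Functions with jumps are right-continuous.

Between spikes, the currents obey linear equations with locally bounded coefficients. A spike changes no other neuron's voltage, and the refractory period prevents spikes from accumulating. The network therefore has a unique global solution.

Let $F(X)=x+\tau_sh(X)$, so that $\dot x=-x+F(X)$ in our time unit. Put $z=\Theta r+c$ and $Z=(z,u)$. Then $y_j=e_j\cdot z+e'_j\cdot u-\beta_j$. Define the spike residual as the measure
$$\xi=\frac{S}{R\sqrt N}-a(Z)\,dt .$$
Write $\tilde y=y*\kappa^\epsilon$ and $\mathcal Ly=\theta y+(1-\theta)\tilde y$ for any signal $y$. Since $k\epsilon=c+\mu\dot c$, we have
$$dr=(-r+a(Z))\,dt+\xi,\qquad \ell=\mathcal Lc,\qquad\dot\Theta=\eta\,\ell r^\top-\sigma\Theta. \tag{6}$$

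The maps $a$ and $\mathsf s$ are 1-Lipschitz, and $|a|\le3/2$ on $\mathbb B$. By refractoriness, each $r_j$ has supremum and variation per unit time at most $C/\sqrt N$. On any unit interval starting at $t$,
$$\sum_j\sup|\Theta_j|\le\sqrt N\Big(|\Theta(t)|+\int_t^{t+1}|\dot\Theta|\Big).$$
Hence, as long as $|\Theta|+|\dot\Theta|\le C$,
$$|r|+\|d(\Theta r)\|_{\rm loc}+\|d|r|^2\|_{\rm loc}\le C. \tag{7}$$
The bound on $|r|$ holds unconditionally.

### 4.2 Proof of stability

The proof has three steps. We bound the spike residual, then the response of the feedback loop, and finally the distance of the weights from the linear flow.

#### Spike counts follow the tuning curves

**Lemma 1.** *Suppose that $\|dZ\|_{\rm loc}\le M$ on a time interval, where $M,R\ge1$. For any initial state of the neurons, we can write $\xi=d\phi+\nu$ on that interval, with $\phi$ initially zero and*
$$|\phi|\le C/R,\qquad\|\nu\|_{\rm loc}\le C\sqrt{M/R}.$$
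*The constant does not depend on $M$.*

*Proof.* Suppose that $y_{\min}\le y_j\le y_{\max}$ on $[s,t)$. Outside the refractory period,
$$Ry_{\min}\le\dot V_j\le R(y_{\max})_++1/\tau_m .$$
For $y>0$ we have $\tau_r+1/(Ry)=1/(R\psi(y))$. Successive spikes are therefore at least $1/(R\psi(y_{\max})+1/\tau_m)$ apart. If $y_{\min}>0$, the wait for a spike from any state is at most $1/(R\psi(y_{\min}))$. The number $n_j$ of spikes in $(s,t]$ thus satisfies
$$\Big|\frac{n_j}R-\int_s^t\psi(y_j)\Big|\le(t-s)(y_{\max}-y_{\min})+\frac{1+(t-s)/\tau_m}{R}. \tag{8}$$

Let $\mathcal V(t)$ be $t$ plus the variation of $Z$ up to time $t$. Starting from the initial time $t_0$, define
$$t_{i+1}=\inf\{t>t_i:(t-t_i)(\mathcal V(t)-\mathcal V(t_i))\ge1/R\}.$$
These windows have length at most $R^{-1/2}$. By (8), $|\xi((t_i,t])|\le C/R$ for $t_i\le t\le t_{i+1}$.

By right-continuity, the increments of $t$ and $\mathcal V$ over a complete window have product at least $1/R$. By Cauchy–Schwarz, at most $C\sqrt{MR}$ windows end in any unit interval. Take $\phi(t)=\xi((t_i,t])$ on $[t_i,t_{i+1})$, and let $\nu$ have an atom $\xi((t_i,t_{i+1}])$ at each $t_{i+1}$. ∎

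#### The feedback loop is a damped oscillator

**Lemma 2.** *Assume (H1) and $R\ge k^2$. Suppose that on $[0,T']$,*
$$|\Theta|\le3B+\gamma,\qquad \mathsf s(\Theta)+\eta\theta|\rho|^2\le1+1/\mu-\gamma/2 .$$
*If $k\ge C$, then on the same interval $|z-x|+|r-\rho|\le Ck^{-1/2}$ and $|\epsilon|\le C/k$.*

*Proof.* Put $\zeta=z-x$ and $v=c+\dot c$. Both vanish at time 0. Let $M\ge1$ be a number to be fixed later. In this proof, $C$ does not depend on $M$, and $k$ is large in terms of $M$.

Stop at $T'$, or earlier at the first time when $\omega|\zeta|+|v|$ exceeds $M$. A jump of $r$ has norm at most $1/R$, so the jumps of $\omega|\zeta|+|v|$ are at most $Ck/R\le1$. Up to and including the stopping time, we thus have $\omega|\zeta|+|v|\le M+1$ and $Z\in\mathbb B$.

It follows that $c=z-\Theta r$ is bounded by $C$. So are $\tilde c$, $\dot{\tilde c}$, $\ell$ and $\dot\Theta$. By (7) and $\dot c=v-c$, we get $\|dZ\|_{\rm loc}\le CM$. Lemma 1 now gives
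$$|\phi|\le C\omega^{-4},\qquad\|\nu\|_{\rm loc}\le C\sqrt M\,\omega^{-2},\qquad |r-\rho|\le\sup|\zeta|+C\sqrt M\,\omega^{-2}. \tag{9}$$

Equations (2) and (6) give the exact identities
$$d\zeta=\big(-\zeta+v+\Theta a(Z)-F(X)+\dot\Theta r\big)dt+\Theta\xi,$$
$$dv=\big(-v/\mu+\omega^2(x-Da(Z))\big)dt-\omega^2D\xi .$$

Let $n_D(X)=Da(X)-x$. By (H1), $n_D(Z)=n_D(X)+A_2\zeta$ for a measurable matrix $A_2(t)$ with $\omega\|A_2\|\le\gamma/16$. Define
$$A_1=(\eta\theta|r|^2-1)I+\int_0^1\Theta\,\partial_xa(X+s(Z-X))\,ds,$$
$$q=F(X)-\Theta a(X)+\sigma\Theta r-\eta|r|^2\big(\theta(x-\Theta r)+(1-\theta)\tilde c\big).$$
Substituting $c=\zeta+x-\Theta r$ in $\dot\Theta r$, we obtain
$$d\zeta=(A_1\zeta+v-q)\,dt+\Theta\xi .$$
By (7), $|q|+\|dq\|_{\rm loc}\le C$. We also have $\|A_1\|\le C$. By the hypothesis and (9), the symmetric part of $A_1$ is at most $(1/\mu-\gamma/4)I$.

We remove $d\phi$ by the change of variables
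$$P=\zeta+n_D(X)-\Theta\phi,\qquad Q=(v-q)/\omega+\omega D\phi .$$
Then
$$dP=(A_1P+\omega Q)\,dt+\mathcal F_1,\qquad dQ=(-Q/\mu-\omega P-\omega A_2P)\,dt+\mathcal F_2, \tag{10}$$
where
$$\mathcal F_1=\big(A_1(\Theta\phi-n_D(X))-\omega^2D\phi-\dot\Theta\phi\big)dt+dn_D(X)+\Theta\nu,$$
$$\mathcal F_2=\Big(\frac{\omega D\phi-q/\omega}{\mu}-\omega\Theta\phi-\omega A_2(\Theta\phi-n_D(X))\Big)dt-\frac{dq}\omega-\omega D\nu .$$
By (H1) and (9), both forcing terms satisfy $\|\mathcal F_i\|_{\rm loc}\le C\sqrt M/\omega$. Also, $|P(0)|+|Q(0)|\le C/\omega$.

Consider the quadratic form
$$L=|P|^2+|Q|^2+\frac{2/\mu-\gamma/4}{\omega}\,P\cdot Q .$$
Along solutions of (10) without forcing, and for large $k$,
$$\dot L\le\Big(-\frac\gamma4+\frac\gamma{16}+\frac C\omega\Big)(|P|^2+|Q|^2)\le-\frac\gamma8L .$$
The propagator of (10) from $s$ to $t$ therefore has norm at most $2e^{-\gamma(t-s)/16}$. Variation of constants gives $|P|+|Q|\le C\sqrt M/\omega$, and hence
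$$\omega|\zeta|+|v|\le C\sqrt M .$$

Fix $M$ so that $C\sqrt M\le M/2$. By right-continuity, the stopping time is then $T'$. The claims follow from (9) and $k\epsilon=(1-\mu)c+\mu v$. ∎

#### A Lyapunov function confines the weights

**Lemma 3.** *Let $\dot E=\eta(\mathcal Ly)\,\mathsf r^\top-\sigma E+G$, where $y=b-E\mathsf r$ and the signals $\mathsf r,b,G$ are locally bounded. Put*
$$U=|E|^2+\eta(\lambda-\mu)|\tilde y|^2,\qquad\mathcal Q=\theta|y|^2+(1-\theta)|\tilde y|^2 .$$
*Then $|\mathcal Ly|^2\le\mathcal Q$, and for $\sigma\le1/(2\lambda)$,*
$$\dot U\le-\sigma U-\tfrac12\eta\mathcal Q+\eta|b|^2-\sigma|E|^2+2\langle E,G\rangle. \tag{11}$$

*Proof.* The first claim is convexity. Using $\lambda\dot{\tilde y}=y-\tilde y$ and $\lambda-\mu=(1-\theta)\lambda$, we find
$$\dot U=-2\eta\mathcal Q+2\eta\,b\cdot\mathcal Ly-2\sigma|E|^2+2\langle E,G\rangle .$$
Now use $2b\cdot\mathcal Ly\le|b|^2+\mathcal Q$ and $\sigma(\lambda-\mu)|\tilde y|^2\le\mathcal Q/2$. ∎

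We first apply the lemma to the linear flow. Take $E=\bar\Theta-\Theta^*$, $y=\bar c$, $\mathsf r=\rho$, $b=0$ and $G=-\sigma\Theta^*$. The last two terms of (11) sum to at most $\sigma B^2$, so
$$|\bar\Theta(t)-\Theta^*|^2+\frac\eta2\int_0^te^{-\sigma(t-s)}|\bar\ell|^2ds\le4B^2. \tag{12}$$
In particular $|\bar\Theta|\le3B$. This does not use (H1)–(H3).

Next, take $E=\Theta-\bar\Theta$, $y=c-\bar c$ and $\mathsf r=r$. Equations (4) and (6) have the required form with
$$b=m+(z-x)-\bar\Theta(r-\rho),\qquad G=\eta\,\bar\ell\,(r-\rho)^\top .$$
Until $|E|$ first reaches $\gamma/2$, (H2) and (12) give the hypotheses of Lemma 2. Up to that time,
$$|b|^2\le2|m|^2+C/k,\qquad |\langle E,G\rangle|\le C|\bar\ell|\,k^{-1/2}.$$
By (12) and Cauchy–Schwarz, $\int_0^te^{-\sigma(t-s)}|\bar\ell|\,ds\le C\sqrt{T_\sigma}$. Since $U(0)=0$, integrating (11) gives
$$|E|^2\le2\eta\mathcal M+C\big(T_\sigma/k+\sqrt{T_\sigma/k}\big).$$

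By (H3), the right side is below $\gamma^2/4$ when $C_0$ is large. Thus $|E|$ does not reach $\gamma/2$ on $[0,T]$, and Lemma 2 holds throughout. This proves (i) and (5).

### 4.3 Proof of the error bounds

#### The feedback current fades

Apply Lemma 3 with $E=\Theta-\Theta^*$, $y=c$, $\mathsf r=r$ and $G=-\sigma\Theta^*$. Here $b=z-\Theta^*r=m+O(k^{-1/2})$. Dropping the term $-\sigma U$ and integrating gives
$$\frac1T\int_0^T\mathcal Q\,dt\le\frac{8B^2}{\eta T}+\frac{2\sigma B^2}\eta+\frac4T\int_0^T|m|^2dt+\frac Ck. \tag{13}$$
Hence $\int_0^T(|c|^2+|\ell|^2)\,dt\le CT\mathcal E$, which proves (ii).

#### The frozen network predicts the reference

Freeze the weights $\Theta_t=\Theta(t)$, and mark open-loop quantities with a prime. Let $\mathcal R=F-\Theta_ta$ be the error in the learned vector field, and put $I(s)=\int_t^s\mathcal R(X')$.

Now $z'=\Theta_tr'$, so (7) and Lemma 1 give $|\xi'((t,s])|\le C/k$ for $s\le t+H$. Initially, $|z'-x'|\le|c(t)|+Ck^{-1/2}$ and $|\epsilon'|\le C/k$. Afterwards,
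$$d(z'-x')=\big(-(z'-x')+\Theta_t(a(Z')-a(X'))-\mathcal R(X')\big)ds+\Theta_t\xi',$$
$$d\epsilon'=\big(-\epsilon'-n_D(X')-D(a(Z')-a(X'))\big)ds-D\xi' .$$
The map $a$ is globally Lipschitz. Gronwall's inequality, applied to the integrated first equation, bounds $\int_t^{t+H}|z'-x'|$. The second equation then gives
$$\operatorname{Err}(t,u')\le C\Big(k^{-1/2}+|c(t)|+\int_t^{t+H}|I(s)|\,ds\Big). \tag{14}$$

Along the training trajectory, the function $m_t(s)=x(s)-\Theta_t\rho(s)$ satisfies $\dot m_t+m_t=\mathcal R(X)$. Lemma 2 and the bound $|\dot\Theta|\le C(|\ell|+\sigma)$ give
$$|m_t(s)|\le|c(s)|+C\Big(k^{-1/2}+\sigma|s-t|+\Big|\int_t^s|\ell|\Big|\Big). \tag{15}$$

If $u'=u$, then $I(s)=m_t(s)-m_t(t)+\int_t^sm_t$. Therefore
$$\operatorname{Err}(t,u)^2\le C\Big(\frac1k+\sigma^2+|c(t)|^2+\int_t^{t+H}(|c|^2+|\ell|^2)\Big).$$
Integrating over $t$ proves (iii).

Now let $Y$ be explored at time $t$ during an interval $J$. Choose a smooth $\varphi\ge0$ supported inside $J$, with integral 1 and $\|\varphi-\dot\varphi\|_{L^2}\le C\Delta^{-3/2}$. Since $\mathcal R$ is Lipschitz, integration by parts gives
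$$|\mathcal R(Y)|\le C\delta+\Big|\int_J(\varphi-\dot\varphi)\,m_t\Big| .$$
By (15),
$$|\mathcal R(Y)|^2\le C\delta^2+\frac C{\Delta^3}\Big(\frac1k+\sigma^2W^2+\int_{t-W}^t(|c|^2+W|\ell|^2)\Big).$$
The right side does not depend on $Y$. Inserting it in (14) defines $\Gamma(t)$, and integrating over $t$ proves (iv). This completes the proof of Theorem 2. ∎

### 4.4 Proof that random networks meet the hypotheses

Let $\pi$ be the law of the parameters $(e,e',\beta)$ of one neuron. In both architectures, $(e,e')$ is symmetric, $\mathbb E[ee'^\top]=0$ and $\mathbb E[ee^\top]=I/n_0$. Here $n_0=2d$ for two layers, and $n_0=n$ otherwise.

For $\alpha\in L^2(\pi;\mathbb R^d)$, define
$$\Psi\alpha(X)=\mathbb E\big[\alpha\,\psi(e\cdot x+e'\cdot u-\beta)\big].$$
Let $\Theta[\alpha]$ be the matrix with columns $\alpha(e_j,e'_j,\beta_j)/\sqrt N$. Then $\Theta[\alpha]a(X)$ is an empirical mean with expectation $\Psi\alpha(X)$.

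#### Tuning curves represent smooth functions

For a continuous function $\mathsf g$ on $[-1,1]$, let $\mathsf G(t)=\frac12\int_{-1}^1\mathsf g(\beta)\psi(t-\beta)\,d\beta$. Then $\mathsf G(-1)=\mathsf G'(-1)=0$, and
$$2\mathsf G''=(I-\mathcal K)\mathsf g,\qquad \mathcal K\mathsf g(t)=\int_{-1}^t\frac{2\chi\,\mathsf g(\beta)}{(1+\chi(t-\beta))^3}\,d\beta .$$
The operator $\mathcal K$ is positive and has supremum norm at most $8/9$. Thus $I-\mathcal K$ has a bounded positive inverse. Every $\mathsf G\in C^2[-1,1]$ with these boundary values therefore arises from a bounded $\mathsf g$.

Cut off $h$ smoothly outside $\mathbb B$. Its Fourier transform decays with exponent $n+3$. Fourier inversion in polar coordinates writes $h(X)$, on $\mathbb B$, as the average of $\mathsf G_{\mathsf e}(\mathsf e\cdot X)$ over unit vectors $\mathsf e$, where
$$\mathsf G_{\mathsf e}(t)=\text{const}\cdot\operatorname{Re}\int_0^\infty\hat h(s\mathsf e)\,e^{ist}s^{n-1}ds .$$
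These functions are uniformly bounded in $C^2$. Multiply them by a cutoff that vanishes near $-1$ and equals 1 on $[-1/2,1]$. Inverting $I-\mathcal K$ gives a bounded $\alpha_h$ with $\Psi\alpha_h=h$ on $\mathbb B$. For two layers, apply this to $f$ and $g$ separately and double the densities.

For the readout, let $\mathsf g_0=(I-\mathcal K)^{-1}2$, which corresponds to $\mathsf G(t)=(1+t)^2/2$. Set
$$\alpha_0=n_0\,e\,\mathsf g_0(\beta)\,1_{\beta\le1/2},\qquad D=\Theta[\alpha_0].$$
Tuning curves with $\beta>1/2$ vanish on $\mathbb B$. Hence, on $\mathbb B$,
$$\Psi\alpha_0(X)=\tfrac12n_0\,\mathbb E\big[e\,(1+e\cdot x+e'\cdot u)^2\big]=x .$$

We need two explicit bounds. For $\mathsf g_1(\beta)=2+4\chi(1+\beta)$ and $y=1+t>0$, integration by parts gives
$$(I-\mathcal K)\mathsf g_1(t)=2\psi'(y)+4\chi\psi(y)=2+\frac{2\chi^2y^2}{(1+\chi y)^2}\ge2 .$$
Hence $0\le\mathsf g_0\le\mathsf g_1$. For every unit vector $\mathsf v$,
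$$\mathbb E(\mathsf v\cdot\alpha_0)^2\le\frac{n_0}2\int_{-1}^{1/2}\mathsf g_1^2=3n_0(1+3\chi+3\chi^2)=:\Lambda_1^2 .$$

The function $t\mapsto\int_0^{1+t}\psi'^2$ is concave on $[-1/2,1/2]$. Averaging over $\beta$ and over the sign of $(e,e')$ therefore gives, for $X\in\mathbb B$,
$$\mathbb E|\partial_xa(X)\mathsf v|^2\le\frac1{2n_0}\int_0^1\psi'^2=\frac{1+\chi+\chi^2/3}{2n_0(1+\chi)^3}=:\Lambda_2^2 .$$
Since $\chi\le1$,
$$\Lambda_1^2\Lambda_2^2\le\tfrac32\big(1+\chi+\chi^2/3\big)\le\tfrac72<1.9^2. \tag{16}$$

#### Sampling errors are uniformly small

We use the following bound for Vapnik–Chervonenkis classes [van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1, Lemma 2.6.18]. For a scalar $b\in L^2(\pi)$, the empirical measure $\pi_N$ satisfies
$$\mathbb E\sup_O\Big|\int_Ob\,d(\pi_N-\pi)\Big|\le C_n\|b\|_{L^2}N^{-1/2},$$
where $O$ ranges over the open half-spaces.

On $[-2,2]$, each of $\psi$, $\psi'$ and $\psi'^2$ is a signed mixture of the indicators $1_{y>s}$, with total mass at most 2. Fix $\alpha\in L^2(\pi;\mathbb R^d)$. By Markov's inequality, the three quantities
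$$\Theta[\alpha]a,\qquad\partial_X(Da),\qquad(\partial_xa)^\top\partial_xa$$
are within $CN^{-1/2}$ of their means, uniformly on $\mathbb B$, with probability at least $1-p/2$. Here $C$ depends on $p$. In particular, (H1) holds for any fixed $\gamma$ if $N\ge C_0k$ and $C_0$ is large.

In Theorem 1, both choices of $\sigma$ give $T_\sigma\le k/C_0$. They also give $\sigma\le1/(2\lambda)$ once $C_0\ge2\lambda$. It remains to check (H2) and (H3) and to bound the misfit, for which we use
$$m=(F-\Theta^*a)(X)*\kappa .$$

#### Setting (A)

Take $\Theta^*=\Theta[\alpha_0+\tau_s\alpha_h]$. The densities are bounded, so $|D|,|\Theta^*|\le B$ for a deterministic $B$ that does not depend on $\mu$. By (12), $\mathsf s(\bar\Theta)\le3B$ for every command. Thus (H2) holds with $\gamma=1$ whenever
$$\mu\le\min\{\lambda,\ 1/(3B+3\eta)\}.$$
Moreover, $|m|^2\le C/N$. Hence $\mathcal M\le C/C_0^2$, which gives (H3). Theorem 2 now yields Theorem 1 in this setting.

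#### Setting (B)

Now $\mu=1$, so the slope must stay below 2. We show that the weights first follow a symmetric gradient flow, and afterwards remain close to a suitable $\Theta^*$.

Express $\tau_s\le1$ in seconds, and write $\eta=\eta'\tau_s$ with $\eta'\le1$. Until we invoke Theorem 2, constants $C$ are independent of $\tau_s$, $\eta'$, $N$ and the number $\mathcal T$ below. By (16), we can fix $\iota>0$ with
$$(\Lambda_1+8\iota)(\Lambda_2+\iota)\le1.9 .$$

*The comparison weights.* Regard $\Psi$ as an operator from $L^2(\pi)$ to $L^2(\Pi)$. Let $\alpha_1$ be the componentwise orthogonal projection of $\alpha_0$ onto $(\ker\Psi)^\perp$. Then $\mathbb E(\mathsf v\cdot\alpha_1)^2\le\Lambda_1^2$ for unit vectors $\mathsf v$. The function $\Psi\alpha_1$ is Lipschitz and equals $x$ on $\operatorname{supp}\Pi$. Take
$$\Theta^*=\Theta[\alpha_1+\tau_s\alpha_h].$$

The range of the adjoint $\Psi^*$ is dense in $(\ker\Psi)^\perp$. Choose $\mathsf b\in L^2(\Pi;\mathbb R^d)$ with $\|\alpha_1-\Psi^*\mathsf b\|_{L^2}\le\iota$, and then $\mathcal T\ge1$ with $\|\mathsf b\|_{L^2}\le\iota\sqrt{\mathcal T}$. Require $\tau_s\|\alpha_h\|_\infty\le\iota$. For large $N$, the law of large numbers and the sampling bounds give, with total probability at least $1-p$,
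$$\|\Theta^*\|\le\Lambda_1+2\iota,\qquad\sup_{\mathbb B}\|\partial_xa\|\le\Lambda_2+\iota,\qquad|\Theta^*-\Theta[\Psi^*\mathsf b]|\le3\iota .$$

Let $\Sigma=\int aa^\top d\Pi$. Since $\Theta[\Psi^*\mathsf b]=\int\mathsf b\,a^\top d\Pi$, Cauchy–Schwarz on each row gives
$$|\Theta^*e^{-\mathcal T\Sigma}|\le3\iota+\|\mathsf b\|_{L^2}\|\Sigma^{1/2}e^{-\mathcal T\Sigma}\|\le4\iota. \tag{17}$$

*Early learning.* Let $\sigma=0$ and $E=\bar\Theta-\Theta^*$. By Lemma 3, $|E|\le C$ and $|\dot E|\le C\eta$. On $[0,\mathcal T/\eta]$, write
$$\dot E=-\eta E\Sigma-E\dot{\mathcal J}+G,\qquad \mathcal J(t)=\eta\int_0^t\big(a(X)a(X)^\top-\Sigma\big)ds,$$
$$G=\eta(\bar\ell-\bar c)\rho^\top-\eta E\big(\rho\rho^\top-a(X)a(X)^\top\big).$$

The $L^1$ distance between a signal and its exponentially filtered version is at most the time constant times the sum of their initial difference and the variation of the signal. On our interval, $X$ has variation at most $C(1+\tau_s\mathcal T/\eta)$. The same bound therefore holds for $\int|\rho-a(X)|=\int|\dot\rho|$. Consequently, the variation of $\bar c=-E\rho$, and with it $\int|\bar\ell-\bar c|$, is at most $C\mathcal T(1+\tau_s/\eta)$. It follows that $\int|G|\le C\mathcal T\tau_s$.

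The functions $Na_ia_j$ belong to one bounded equi-Lipschitz family on $\mathbb B$. Weak convergence of the occupation measures is uniform over such a family. After $t'$ seconds we thus have $\|\mathcal J\|\le\eta't'\varpi(t')$. Here $\varpi$ is bounded, tends to zero, and does not depend on the population or on $\tau_s$. Since $t'\le\mathcal T/\eta'$, we get $\sup\|\mathcal J\|\to0$ as $\eta'\to0$.

Variation of constants, with one integration by parts in the term $E\dot{\mathcal J}$, gives
$$|E(t)+\Theta^*e^{-\eta t\Sigma}|\le C\mathcal T\big(\tau_s+\sup\|\mathcal J\|\big)\le\iota$$
for small $\tau_s$ and $\eta'$. Since $\|I-e^{-\eta t\Sigma}\|\le1$, we conclude that $\|\bar\Theta\|\le\|\Theta^*\|+\iota$ on this interval.

*Late learning.* At time $\mathcal T/\eta$, (17) gives $|E|\le5\iota$. For small $\eta$, the function $U$ of Lemma 3 is then at most $25\iota^2+C\eta\le36\iota^2$. It does not increase afterwards. Hence, at all times,
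$$\|\bar\Theta\|\le\|\Theta^*\|+6\iota\le\Lambda_1+8\iota. \tag{18}$$

*Weight decay.* Suppose that the occupation measures converge uniformly in the starting time. The argument above then applies to the flow without decay, restarted at any time from $\bar\Theta=0$ with a filter state of norm at most $C$.

Let $\Phi(t,s)$ be the propagator of that flow, acting on the state $\mathcal Y=(E,\bar c*\kappa^\epsilon)$. With decay, variation of constants gives
$$\mathcal Y(t)=e^{-\sigma t}\Phi(t,0)\mathcal Y(0)+\int_0^t\sigma e^{-\sigma(t-s)}\,\Phi(t,s)\big(-\Theta^*,(\bar c*\kappa^\epsilon)(s)\big)\,ds .$$
The filter states here are bounded by (12). Thus $\bar\Theta(t)$ is a convex combination of restarted flows, and (18) still holds.

*Conclusion.* By (18), $\mathsf s(\bar\Theta)\le1.9$. For $\eta\le1/45$, (H2) therefore holds with $\gamma=1/20$.

On $\mathbb B$ we have $|F-\Theta^*a|\le CN^{-1/2}+C\operatorname{dist}(X,\operatorname{supp}\Pi)$, where only the first constant depends on $p$. The integrability condition in (B) gives
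$$\int_0^T|m|^2dt\le\frac{CT}N+\frac C{\tau_s},\qquad\eta\mathcal M\le\frac{CT_\sigma}N+C\eta' .$$
So (H3) holds for small $\eta'$ and large $C_0$. With $\tau_s$ and $\eta$ now fixed, the misfit contributes $O(1/T+1/k)$ to $\mathcal E$. Theorem 2 completes the proof of Theorem 1. ∎

### 4.5 Proof of the instabilities

Take $d=1$ and two command components. Let the six encoders $(e_j,e_j')$ be the signed coordinate vectors of $\mathbb R^3$, and let all $\beta_j=-1$. An orthogonal change of the presynaptic coordinates preserves (6). After such a change, the non-zero components of $a(Z)$ near the origin are $(1,z/\sqrt3,u/\sqrt3)$. The readout $D=(0,\sqrt3,0,0)$ is an exact auto-encoder, and $\Theta^*=AD$ realizes the reference, whose trajectory is $x\equiv0$.

Let $u=u_0(\cos\Omega t,\sin\Omega t)$, and put the constant trace and the command traces in their steady state. The command traces then form a rotating vector with squared length $\rho_1^2=u_0^2/(3+3\Omega^2)$. Express the two feedforward weights in the frame that rotates with this vector. The system becomes smooth and autonomous, and the zero-error solution is an equilibrium.

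We linearize at this equilibrium and use the Laplace variable $s$. With $\hat x=Dr$,
$$(1+s)\hat x=A\hat x+c+\eta\Big(\frac1s+\frac{\rho_1^2s}{s^2+\Omega^2}\Big)\ell,\qquad c=\frac{-k\hat x}{1+\mu s},\qquad\ell=\frac{-k\hat x}{1+\lambda s}.$$
Every root of
$$\Xi(s)+\frac{k\eta\rho_1^2\,s}{(1+\lambda s)(s^2+\Omega^2)}=0,\qquad\text{where}\quad\Xi(s)=s+1-A+\frac k{1+\mu s}+\frac{k\eta}{s(1+\lambda s)},$$
is thus an eigenvalue. A root with positive real part implies Lyapunov instability.

For (a), take $u_0=0$. As $k\to\infty$,
$$\Xi(i\omega+\varsigma)\to2\varsigma+1+1/\mu-A-\eta\theta$$
locally uniformly in $\varsigma$. By Hurwitz's theorem, there is a root whose real part tends to $(A+\eta\theta-1-1/\mu)/2>0$.

For (b), note that $(1+i\lambda\Omega)\,\Xi(i\Omega)\sim-\lambda\Omega^2$ as $\Omega\to\infty$. Fix $\Omega$ so that this product has negative real part. After clearing the factor $s^2+\Omega^2$, the implicit function theorem gives a root
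$$s=i\Omega-\frac{k\eta\rho_1^2}{2(1+i\lambda\Omega)\,\Xi(i\Omega)}+O(\rho_1^4).$$
Its real part is positive for all small $u_0>0$. ∎
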